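\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{\LARGE\bf Steering Logit Learning to Nash Equilibrium\\ with the Rationality Level Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed points of the logit dynamics approach Nash equilibria as the agents' rationality level grows. The population need not follow them, because they can be unstable. In this paper, we treat the rationality level as a scalar control input and ask whether it suffices to bring the population to equilibrium. We prove that in every single-population matrix game, some piecewise constant rationality schedule drives the uniform state to a Nash equilibrium. Suppose further that the payoff matrix has no nontrivial equitable partition, as is the case when its row sums are distinct. Then every initial state can be driven to one common equilibrium by a schedule that depends on that state, and sampled feedback keeps the population near this equilibrium under sufficiently small disturbances. Both the condition on the matrix and the dependence on the state are needed in general. In one four-strategy game, no initial state that breaks the game's symmetry can be steered to equilibrium. On an open set of four-strategy games, every fixed schedule fails from almost every initial state.
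\end{abstract}

\section{Introduction}

Evolutionary game theory describes how the behavior of a large population emerges from the rule its members use to revise their strategies \cite{sandholm}. Under logit learning, agents favor better strategies to a degree set by a rationality level $\beta\ge0$. As $\beta\to\infty$, the fixed points of the resulting dynamics approach Nash equilibria \cite{mp}. Gavin, Cao and Paarporn \cite{gcp} analyze these fixed points for all two-strategy population games using the $r$-Lambert function. They close by suggesting that $\beta$ could serve as a control input.

With more strategies, the motion of the fixed points says much less about the motion of the population. The logit dynamics converge in special classes, such as potential and stable games \cite{hs}, but they can cycle in Rock--Paper--Scissors \cite{ho}. Compte \cite{compte} interprets the loss of stability at high rationality as a barrier to learning. This leads to our question. \emph{Can a planner who sets only $\beta$, and who cannot alter payoffs or address agents individually, bring logit learners to a Nash equilibrium in an arbitrary game?} The planner has one input, while the state has any number of dimensions.

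The closest earlier work uses hysteresis. Wolpert et al.\ \cite{wolpert}, Yang, Basanta and Piliouras \cite{ybp}, and Leonardos et al.\ \cite{lscp} vary a rationality or tax parameter to move between stable equilibria of games with two strategies per player. For general games, the branch of logit fixed points can be traced numerically \cite{mp,turocy}, but the tracing procedure is not a motion of the population. Other approaches use a richer input, such as the mixed strategy of an opponent \cite{zdd}, or add internal states to the learning rule \cite{sa,ags}. We know of no earlier result on steering general $n$-strategy games through $\beta$ alone.

Our main contribution is a positive answer. In every single-population matrix game, the uniform state can be steered to a Nash equilibrium. So can every other state, provided the game has no symmetry in the sense of Definition~\ref{def:eq}. No potential, monotonicity or nondegeneracy is assumed. We also identify the equilibrium under an isolation hypothesis, give a robust feedback version for games without symmetry, and prove two impossibility results. Our schedules depend on the payoff matrix, so there is no conflict with the impossibility theorem for uncoupled dynamics \cite{hm}.

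The proof draws on several known ideas. Averages of logit responses over rationality levels appear in heterogeneous quantal response equilibrium \cite{rpc}. Steering along a path of steady states is the quasi-static method of control theory \cite{ct}, and slow passage near hyperbolic steady states is classical \cite{fenichel}. The new step concerns payoff ties, where the input loses some of its authority. We show that the average can be chosen so that the relevant ties occur at only finitely many steady states, all of them hyperbolic.

Section~\ref{sec:prelim} gives background and Section~\ref{sec:problem} states the problem. Section~\ref{sec:analysis} presents the positive results, Section~\ref{sec:example} shows their limits, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

A population of unit mass plays a game with $n\ge2$ strategies and payoff matrix $A\in\R^{n\times n}$. The population state lies in
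\[
\Delta=\{x\in\R^n : x\ge0,\ \one^\top x=1\},
\]
and strategy $i$ earns $\pi_i(x)=(Ax)_i$. We write $u=\one/n$ for the uniform state, $e_i$ for the unit vectors, and $|\cdot|$ for the Euclidean norm.

\begin{definition}
A state $x$ is a \emph{Nash equilibrium} if $\pi_i(x)=\max_j\pi_j(x)$ whenever $x_i>0$.
\end{definition}

\subsection{Symmetries of a game}

For a partition $P$ of the strategies, let $V_P\subseteq\R^n$ be the space of vectors that are constant on each block. As in algebraic graph theory \cite{gr}, we call $P$ \emph{equitable} if $AV_P\subseteq V_P$. The partition into singletons is always equitable. Since $V_P\cap V_{P'}$ is the space of the finest common coarsening of $P$ and $P'$, there is a coarsest equitable partition. We denote it by $Q$.

\begin{definition}\label{def:eq}
The states in $X:=\Delta\cap V_Q$ are \emph{balanced}. The game is \emph{rigid} if $Q$ consists of singletons, that is, if $X=\Delta$.
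\end{definition}

The uniform state is balanced in every game. Since $A\one\in V_Q$, a game with pairwise distinct row sums is rigid. Hence the non-rigid games lie in finitely many hyperplanes. For $n=2$ they are the games with $\delta_{RT}=-\delta_{SP}$ in the notation of \cite{gcp}.

\section{Problem Description}\label{sec:problem}

Let $\sigma(y)_i=e^{y_i}/\sum_j e^{y_j}$. The derivative of $\sigma$ at $y$ is
\[
H(p):=\operatorname{diag}(p)-pp^\top,\qquad p=\sigma(y).
\]
The logit dynamics with a time-varying rationality level are
\begin{equation}\label{eq:logit}
\dot x=f(x,\beta(t)),\qquad f(x,\beta):=\sigma(\beta Ax)-x.
\end{equation}
A \emph{schedule} is a piecewise constant function $\beta(t)\ge0$ with finitely many jumps in each bounded interval. It \emph{steers} $x^0$ to $x^*$ if the solution with $x(0)=x^0$ converges to $x^*$ as $t\to\infty$. Since $A$ and $\sigma$ both preserve $V_Q$, the set $X$ is forward invariant under every schedule.

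We ask which states can be steered to a Nash equilibrium.

\section{Analysis}\label{sec:analysis}

\subsection{Steering to a Nash Equilibrium}

\begin{theorem}[Steering by Rationality]\label{thm:main}
Every game $A$ has a Nash equilibrium $x^*\in X$ such that each balanced state is steered to $x^*$ by some schedule with $\beta(t)\to\infty$. In particular, this holds for the uniform state in every game, and for every state in a rigid game.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

The mechanism is rapid switching, which replaces the logit response by an average of responses at several levels. With two strategies this creates no new steady states, because the responses $\sigma(\beta Ax)$, $\beta\ge0$, already fill an interval. With $n$ distinct payoffs, they form a curve whose convex hull has full dimension $n-1$. Near a state that lies inside its own hull, the planner can move the population in any direction.

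A fixed point argument gives a path of averaged steady states from $u$ to a Nash equilibrium. The planner can follow this path, whether or not it is stable, until two payoffs tie. Tied strategies receive equal weight at every level, so some directions of motion are then lost. The crossing is made by placing the population, before the tie, on a trajectory that passes through without further correction.

\subsection{Location of the Equilibrium}

Let $G=\{(x,\beta)\in X\times[0,\infty): f(x,\beta)=0\}$ be the diagram of balanced logit fixed points. Let $\Gamma$ be its connected component containing $(u,0)$.

\begin{theorem}[The Logit Solution Is Attainable]\label{thm:target}
Let $x^\circ$ be an isolated Nash equilibrium. Suppose that $x\to x^\circ$ along every sequence in $\Gamma$ with $\beta\to\infty$, and along no such sequence in $G\setminus\Gamma$. Then Theorem~\ref{thm:main} holds with $x^*=x^\circ$.
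\end{theorem}
\begin{proof}
See Appendix~\ref{ap:target}.
\end{proof}

In this situation, $x^\circ$ is the equilibrium selected by the tracing procedure of McKelvey and Palfrey \cite{mp}. The theorem turns their selection into an outcome of logit learning, even when $\Gamma$ bends backward in $\beta$ or loses stability.

\subsection{Robustness under Feedback}

The trajectories of Theorem~\ref{thm:main} may be unstable. Feedback makes an approximate version robust, and it needs only finitely many rationality levels.

\begin{theorem}[Sampled Feedback]\label{thm:feedback}
Let $A$ be rigid, and let $x^*$ be the equilibrium constructed for Theorem~\ref{thm:main} or~\ref{thm:target}. For every $\varepsilon>0$ there are $\delta,T>0$ and a controller of the following form. It reads the state at time $0$ and runs one of finitely many stored schedules of finite duration. It then reads the state every $\delta$ time units, and after each reading it holds one of $n(n+1)$ fixed levels.

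If all readings have error at most $\delta$ and $|d(t)|\le\delta$, then every solution in $\Delta$ of $\dot x=f(x,\beta(t))+d(t)$ satisfies $|x(t)-x^*|\le\varepsilon$ for all $t\ge T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:feedback}.
\end{proof}

Since the levels are bounded, the disturbance $d$ also covers sufficiently small errors in the payoff matrix.

\section{An Example}\label{sec:example}

Consider a Rock--Paper--Scissors game in which losses outweigh wins, together with a strictly dominated fourth strategy:
\[
A_0=\begin{bmatrix}0&-4&1&0\\ 1&0&-4&0\\ -4&1&0&0\\ -5&-5&-5&-5\end{bmatrix}.
\]
Its only Nash equilibrium is $(\frac13,\frac13,\frac13,0)$. Its balanced states are those with $x_1=x_2=x_3$.

\begin{theorem}[Limits of Rationality Control]\label{thm:neg}
Allow any measurable, locally bounded input $\beta(t)\ge0$.
\begin{enumerate}
\item For every $A$ in a neighborhood of $A_0$ and every input, the initial states that are steered to a Nash equilibrium form a set of measure zero in $\Delta$.
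\item In the game $A_0$, a state can be steered to the Nash equilibrium if and only if it is balanced.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:neg}.
\end{proof}

The second statement shows that Theorem~\ref{thm:main} cannot be extended to all states of all games. The first shows that no annealing protocol fixed in advance, however slow, can replace it. For instance, adding small distinct constants to the first three rows of $A_0$ gives a rigid game. In that game every initial state has a successful schedule, yet each schedule succeeds only on a null set.

\section{Conclusions}\label{sec:concl}

The rationality level alone can bring logit learners to a Nash equilibrium from every balanced state of every single-population matrix game. Symmetry is therefore the only possible obstruction, and it does obstruct in some games. In general, the planner must also know the state.

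Our construction gives no bound on the time or the switching rate that it needs, and its schedules need not be monotone. Quantitative bounds, and the case of several populations sharing one rationality level, are natural next problems.

\begin{thebibliography}{99}
\bibitem{sandholm} W. H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.
\bibitem{mp} R. D. McKelvey and T. R. Palfrey, ``Quantal response equilibria for normal form games,'' \emph{Games Econ. Behav.}, vol. 10, 1995.
\bibitem{gcp} R. Gavin, M. Cao, and K. Paarporn, ``An analysis of logit learning with the r-Lambert function,'' arXiv:2409.05044, 2024.
\bibitem{hs} J. Hofbauer and W. H. Sandholm, ``Evolution in games with randomly disturbed payoffs,'' \emph{J. Econ. Theory}, vol. 132, 2007.
\bibitem{ho} C. H. Hommes and M. I. Ochea, ``Multiple equilibria and limit cycles in evolutionary games with logit dynamics,'' \emph{Games Econ. Behav.}, vol. 74, 2012.
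\bibitem{compte} O. Compte, ``Endogenous barriers to learning,'' arXiv:2306.16904, 2023.
\bibitem{wolpert} D. H. Wolpert, M. Harr\'e, E. Olbrich, N. Bertschinger, and J. Jost, ``Hysteresis effects of changing the parameters of noncooperative games,'' \emph{Phys. Rev. E}, vol. 85, 036102, 2012.
\bibitem{ybp} G. Yang, D. Basanta, and G. Piliouras, ``Bifurcation mechanism design: From optimal flat taxes to better cancer treatments,'' \emph{Games}, vol. 9, 2018.
\bibitem{lscp} S. Leonardos, I. Sakos, C. Courcoubetis, and G. Piliouras, ``Catastrophe by design in population games: A mechanism to destabilize inefficient locked-in technologies,'' \emph{ACM Trans. Econ. Comput.}, vol. 11, 2023.
\bibitem{turocy} T. L. Turocy, ``A dynamic homotopy interpretation of the logistic quantal response equilibrium correspondence,'' \emph{Games Econ. Behav.}, vol. 51, 2005.
\bibitem{zdd} H. Zhang, S. Du, and R. Dong, ``A controllability perspective on steering follow-the-regularized-leader learners in games,'' arXiv:2603.27081, 2026.
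\bibitem{sa} J. S. Shamma and G. Arslan, ``Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria,'' \emph{IEEE Trans. Autom. Control}, vol. 50, 2005.
\bibitem{ags} H. Abdelraouf, V. Gupta, and J. S. Shamma, ``Stabilization limits of payoff-based higher-order replicator dynamics,'' arXiv:2608.15308, 2026.
\bibitem{hm} S. Hart and A. Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \emph{Amer. Econ. Rev.}, vol. 93, 2003.
\bibitem{rpc} B. W. Rogers, T. R. Palfrey, and C. F. Camerer, ``Heterogeneous quantal response equilibrium and cognitive hierarchies,'' \emph{J. Econ. Theory}, vol. 144, 2009.
\bibitem{ct} J.-M. Coron and E. Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.
\bibitem{fenichel} N. Fenichel, ``Geometric singular perturbation theory for ordinary differential equations,'' \emph{J. Differential Equations}, vol. 31, 1979.
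\bibitem{gr} C. Godsil and G. Royle, \emph{Algebraic Graph Theory}. Springer, 2001.
\bibitem{ps} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis II}. Springer, 1976, Part V.
\bibitem{browder} F. E. Browder, ``On continuity of fixed points under deformations of continuous mappings,'' \emph{Summa Brasil. Math.}, vol. 4, 1960.
\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, 1996.
\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{ac} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.
\bibitem{gh} A. Gaunersdorfer and J. Hofbauer, ``Fictitious play, Shapley polygons, and the replicator equation,'' \emph{Games Econ. Behav.}, vol. 11, 1995.
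\end{thebibliography}

\appendix

\subsection{Standard Tools}

We use four known results.

\emph{(T1) Zeros of exponential sums} \cite{ps}. Let $a_1,\dots,a_m$ be distinct reals, and let $q_1,\dots,q_m$ be real polynomials of degree at most one, not all zero. Then $\sum_jq_j(\beta)e^{a_j\beta}$ has at most $2m-1$ real zeros.

\emph{(T2) Browder's theorem} \cite{browder}. Let $X\subset\R^n$ be nonempty, compact and convex, and let $F:X\times[0,S]\to X$ be continuous. Then $\{(x,s):F(x,s)=x\}$ has a connected subset that meets both $s=0$ and $s=S$.

\emph{(T3) O-minimality} \cite{wilkie,vdd}. Call a set \emph{definable} if it is first-order definable, with parameters, in $(\R,+,\cdot,<,\exp)$.
\begin{itemize}
\item A definable set has finitely many connected components, each definable and path connected. It is finite if its dimension is zero.
\item A definable subset of $\R^k$ with empty interior has dimension less than $k$, and projections do not increase dimension.
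\item Under a definable map, the points whose fiber has dimension $k$ form a definable set $B$, and the preimage of $B$ has dimension $\dim B+k$.
\item A definable family of nonempty sets has a definable selection. A bounded definable function of $s$ is continuous for large $s$ and converges as $s\to\infty$.
\end{itemize}

\emph{(T4) Chattering} \cite{ac}. A \emph{relaxed trajectory} is a solution in $X$, on a bounded time interval, of
\[
\dot x=\sum_{k=1}^N w_k(t)f(x,b_k(t)),
\]
where the levels $b_k\ge0$ and weights $w_k\ge0$ are bounded and piecewise continuous, and $\sum_kw_k=1$. It is a uniform limit of solutions of \eqref{eq:logit} with the same initial state, under schedules whose values are among those of the $b_k$. These schedules cut time into short intervals $[t_j,t_j+h]$ and use the level $b_k(t_j)$ for a time $w_k(t_j)h$ in each.

\subsection{Rest Points of the Averaged Dynamics}\label{ap:avg}

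If $Q$ has one block, then $X=\{u\}$ and $u$ is a Nash equilibrium, so Theorems~\ref{thm:main} and~\ref{thm:target} are immediate. Assume from now on that $Q$ has at least two blocks. Let $\cT=V_Q\cap\one^\perp$ be the tangent space of $X$. Balls, interiors and boundaries are taken relative to $X$ or its affine hull, as appropriate.

Put $N=n(n+1)$ and fix any numbers $1\le\lambda_1<\dots<\lambda_N\le2$. Let $W=\{w\in(0,\infty)^N:\sum_kw_k=1\}$. For $s\ge0$ and $w\in W$, define
\begin{align*}
F_{s,w}(x)&=\sum_{k=1}^Nw_k\,\sigma(s\lambda_kAx),\\
\cR_w&=\{(x,s)\in X\times[0,\infty):F_{s,w}(x)=x\}.
\end{align*}
We call the elements of $\cR_w$ \emph{rest points}. A rest point is \emph{hyperbolic} if $DF_{s,w}(x)-I$, restricted to $\cT$, has no eigenvalue with zero real part.

For $x\in X$, let $P(x)$ be the partition of the strategies according to their payoffs $\pi_i(x)$. Since $Ax\in V_Q$, it equals $Q$ or is strictly coarser. We call $x$, and any rest point $(x,s)$, \emph{untied} in the first case and \emph{tied} in the second.

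The second part of the next lemma is the key step. It lets us rescale the derivative of the averaged response without changing its value.

\begin{lemma}[Independence of Value and Derivative]\label{lem:span}
Let $x\in X$ and $s>0$. Put $p_k=\sigma(s\lambda_kAx)$ and $M_k=s\lambda_kH(p_k)$.
\begin{enumerate}
\item The vectors $p_1,\dots,p_N$ span $V_{P(x)}$.
\item For every $w\in W$ there is $\nu\in\R^N$ with
\[
\sum_k\nu_kp_k=0,\qquad\sum_k\nu_kM_k=\sum_kw_kM_k.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\pi=Ax$, $p(\beta)=\sigma(\beta\pi)$ and $Z(\beta)=\sum_ie^{\beta\pi_i}$. Each $p_k$ lies in $V_{P(x)}$. If $a$ is orthogonal to every $p_k$, then $\sum_ia_ie^{\beta\pi_i}$ has $N\ge2n$ zeros. By (T1), $a$ sums to zero on each block of $P(x)$, so $a\perp V_{P(x)}$. This proves the first part.

For the second part, suppose a linear functional $(a,B)$ vanishes on every pair $(p_k,M_k)$. Then $g_0(\beta)+\beta g_1(\beta)$ vanishes at the $N$ points $s\lambda_k$, where
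\[
g_0=Z^2\,a^\top p,\qquad g_1=Z^2\,\langle B,H(p)\rangle.
\]
Both $g_0$ and $g_1$ are linear combinations of the functions $e^{\beta(\pi_i+\pi_j)}$, of which at most $N/2$ are distinct. By (T1), $g_0$ and $g_1$ vanish identically. Hence $\langle B,M_k\rangle=0$ for all $k$, and $(a,B)$ vanishes on $(0,\sum_kw_kM_k)$. This pair therefore lies in the span of the $(p_k,M_k)$.
\end{proof}

\begin{lemma}[Free Motion near Untied Points]\label{lem:free}
Let $(x,s)\in\cR_w$ be untied, with $s>0$. For every sufficiently small open ball $U$ about $x$, any point of $U$ can be joined to any other by a relaxed trajectory in $U$ that uses only the levels $s\lambda_k$.
\end{lemma}
\begin{proof}
All coordinates of $x$ are positive, so $x$ is interior to $X$. By Lemma~\ref{lem:span}, the map $\nu\mapsto\sum_k\nu_k\sigma(s\lambda_kAy)$ from $\R^N$ to $V_Q$ is onto at $y=x$. It thus has a right inverse $R(y)$ that is continuous for $y\in X$ near $x$. For $v\in\cT$, put
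\[
\tilde w(y,v)=w+R(y)\bigl(y+v-F_{s,w}(y)\bigr).
\]
Then $\sum_k\tilde w_k\sigma(s\lambda_kAy)=y+v$. Summing coordinates gives $\sum_k\tilde w_k=1$, and so $\sum_k\tilde w_kf(y,s\lambda_k)=v$. The weights $\tilde w_k$ are positive when $y$ is near $x$ and $v$ is small. Any segment in $U$ can therefore be traversed at a small constant speed.
\end{proof}

\begin{lemma}[Choice of Weights]\label{lem:weights}
There is $w\in W$ such that $\cR_w$ has only finitely many tied points with $s>0$, and all of them are hyperbolic.
\end{lemma}
\begin{proof}
Fix a partition $P$ strictly coarser than $Q$, with $b$ blocks. Consider the definable set
\[
E_P=\{(x,s,w): s>0,\ (x,s)\in\cR_w,\ P(x)=P\}.
\]
On $E_P$ we have $Ax\in V_P$, and hence $x=F_{s,w}(x)\in V_P$. The partition $P$ is not equitable, so $\{v\in V_P:Av\in V_P\}$ has dimension at most $b-1$. Since also $\one^\top x=1$, the state $x$ ranges over a set of dimension at most $b-2$, which is empty if $b=1$.

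Fix $(x,s)$. The admissible $w$ are the positive solutions of $\sum_kw_kp_k=x$, an equation that already forces $\sum_kw_k=1$. By Lemma~\ref{lem:span}, they form an open subset, possibly empty, of an affine space of dimension $N-b$. Therefore
\[
\dim E_P\le(b-2)+1+(N-b)=N-1.
\]

Let $E_P'\subseteq E_P$ be the definable subset of non-hyperbolic points. Given $(x,s,w)\in E_P$, take $\nu$ from Lemma~\ref{lem:span} and put $M=\sum_kw_kM_k$. For small $|\tau|$, the point $(x,s,w+\tau\nu)$ lies in $E_P$, and
\[
DF_{s,w+\tau\nu}(x)-I=(1+\tau)MA-I.
\]
The eigenvalues on $\cT$ are $(1+\tau)\mu-1$, where $\mu$ runs over those of $MA$ on $\cT$. Each has zero real part for at most one $\tau$. So the fiber of $E_P'$ over $(x,s)$ has empty interior in the affine space above, and $\dim E_P'\le N-2$.

By (T3), the projection of $E_P'$ to $W$ has dimension at most $N-2$. So does the set of $w$ over which $E_P$ has an infinite fiber. There are finitely many partitions and $\dim W=N-1$, so some $w$ avoids all these sets.
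\end{proof}

\begin{lemma}[Slow Passage]\label{lem:pass}
Let $(x_0,s_0)\in\cR_w$ be hyperbolic, with $s_0>0$. Then some open neighborhood of it in $\cR_w$ is the graph of a smooth map $s\mapsto z(s)$ on an interval $\mathcal I$, with the following property. For all $a,b\in\mathcal I$ and $\varepsilon>0$, some relaxed trajectory starts within $\varepsilon$ of $z(a)$ and ends within $\varepsilon$ of $z(b)$.
\end{lemma}
\begin{proof}
The implicit function theorem gives $z$. Let $J$ be the restriction of $DF_{s_0,w}(x_0)-I$ to $\cT$, with stable and unstable projections $\Pi_-$ and $\Pi_+$. Put $\mathcal G(t)=e^{tJ}\Pi_-$ for $t>0$ and $\mathcal G(t)=-e^{tJ}\Pi_+$ for $t<0$. By hyperbolicity, $K=\int_\R\|\mathcal G\|$ is finite. For $\xi\in\cT$, define
\[
g(\xi,s)=F_{s,w}(z(s)+\xi)-z(s)-\xi-J\xi.
\]
Then $g(0,s)=0$ and $D_\xi g(0,s_0)=0$. Shrink $\mathcal I$ and choose $\rho,C>0$ so that, for $s\in\mathcal I$ and $|\xi|\le\rho$,
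\[
\|D_\xi g\|\le\tfrac1{2K},\qquad|z'(s)|\le C,\qquad z(s)+\xi\in X.
\]
Let $s(t)=a+(b-a)t/\tau$ for $0\le t\le\tau$. On continuous functions $\xi:[0,\tau]\to\cT$, define
\[
(\Phi\xi)(t)=\int_0^\tau\mathcal G(t-t')\bigl[g(\xi,s)-z'(s)\dot s\bigr](t')\,dt'.
\]
Put $\rho_\tau=2KC|b-a|/\tau$. Once $\rho_\tau\le\rho$, the map $\Phi$ sends the ball $\sup|\xi|\le\rho_\tau$ into itself with Lipschitz constant at most $\frac12$. Its fixed point satisfies $\dot\xi=J\xi+g(\xi,s)-z'(s)\dot s$. Hence $x(t)=z(s(t))+\xi(t)$ solves $\dot x=F_{s(t),w}(x)-x$ and is a relaxed trajectory. Finally, $\rho_\tau\to0$ as $\tau\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Fix $w$ as in Lemma~\ref{lem:weights}.

\emph{Step 1: A path of rest points to a Nash equilibrium.} The only rest point with $s=0$ is $(u,0)$. Let $\mathcal C$ be its connected component in $\cR_w$. By (T2), $\mathcal C$ contains a point with any given $s\ge0$. By (T3), there is a continuous map $z:[S,\infty)\to X$ with $(z(s),s)\in\mathcal C$, and $z(s)$ converges to some $x^*\in X$. Increase $S$ so that $S>0$ and all these points are untied.

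Suppose $\pi_j(x^*)-\pi_i(x^*)=2c>0$. For large $s$, each response $\sigma(s\lambda_kAz(s))$ gives strategy $i$ weight at most $e^{-cs}$. Hence $z_i(s)\le e^{-cs}$ and $x_i^*=0$. Thus $x^*$ is a Nash equilibrium.

\emph{Step 2: Reaching the path.} Since $\|H(p)\|\le1$, the map $F_{s,w}$ has Lipschitz constant at most $2s\|A\|$. Choose $s_1\in(0,S)$ such that $2s_1\|A\|<1$ and the unique fixed point $y$ of $F_{s_1,w}$ in $X$ is untied. Along $\dot x=F_{s_1,w}(x)-x$,
\[
\tfrac{d}{dt}|x-y|^2\le-2(1-2s_1\|A\|)\,|x-y|^2.
\]
Every such solution in $X$ enters a ball about $y$ given by Lemma~\ref{lem:free}. Hence a relaxed trajectory leads from any balanced state to $y$.

\emph{Step 3: Following the path.} Let $\cR^+=\cR_w\cap\{s>0\}$. Call two untied points of $\cR^+$ \emph{equivalent} if relaxed trajectories join their states in both directions. We claim that every point of $\cR^+$ has an open neighborhood in $\cR^+$ whose untied points are all equivalent.

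At an untied point, this is Lemma~\ref{lem:free}. A tied point is hyperbolic, so we may take the neighborhood from Lemma~\ref{lem:pass}. Given two untied points in it, choose balls about their states as in Lemma~\ref{lem:free}. Lemma~\ref{lem:pass} provides a relaxed trajectory from the first ball to the second, and we extend it inside the two balls to the two states. The same argument applies in the other direction. This proves the claim.

The tied points of $\cR^+$ are finite in number, and each lies on an arc in $\cR^+$. So the untied points are dense in $\cR^+$.

By (T3), a path in $\mathcal C$ leads from $(u,0)$ to $(z(S),S)$. After its last visit to $s=s_1$, it is a path in $\cR^+$ that starts at $(y,s_1)$. Cover this part by a finite chain of the neighborhoods above, with consecutive members intersecting. Each intersection contains an untied point, so the two endpoints are equivalent. With Step~2, a relaxed trajectory leads from any balanced state to $z(S)$.

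\emph{Step 4: Building the schedule.} For $j=0,1,\dots$, let $Z_j=z([S+j,S+j+1])$ and $\varepsilon_j=1/(j+1)$. Let $U_j$ be a ball about $z(S+j)$ from Lemma~\ref{lem:free}, of radius at most $\varepsilon_j$. By Step~3 and (T4), a schedule brings the given initial state into $U_0$ in finite time.

Suppose the state is now in $U_j$. The connected set $Z_j$ is covered by finitely many balls from Lemma~\ref{lem:free}, centered on $Z_j$ and of radius at most $\varepsilon_j$. Hence a relaxed trajectory leads from the current state to $z(S+j+1)$, stays within $\varepsilon_j$ of $Z_j$, and uses only levels at least $S+j$. By resting at its endpoint, we make it last at least one time unit. By (T4), a schedule with levels at least $S+j$ keeps the state within $2\varepsilon_j$ of $Z_j$ and brings it into $U_{j+1}$.

Concatenating these pieces gives a schedule on $[0,\infty)$ with $\beta(t)\to\infty$. The sets $Z_j$ shrink to $x^*$, so $x(t)\to x^*$. \hfill$\square$

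\subsection{Proof of Theorem~\ref{thm:target}}\label{ap:target}

We show that $x^*=x^\circ$ in the proof above when $\lambda_N$ is close enough to $1$. Let $U\subseteq X$ be a relatively open ball about $x^\circ$ whose closure contains no other Nash equilibrium.

The estimate in Step~1 holds for all weights and all $\lambda_k\in[1,2]$, including equal ones. So any limit of rest points with $s\to\infty$ is a Nash equilibrium, even if $w$ and the $\lambda_k$ vary along the sequence. Together with the hypothesis, this gives $S'$ with two properties:
\begin{itemize}
\item for any $w$ and $\lambda_k$, no rest point with $s\ge S'$ has its state on the boundary of $U$ in $X$;
\item a point $(x,S')\in G$ lies in $\Gamma$ if and only if $x\in U$.
\end{itemize}
The closed set $G$ has finitely many components. So the parts of $\Gamma$ and $G\setminus\Gamma$ in $X\times[0,S']$ are disjoint compact sets. Choose disjoint relatively open neighborhoods $\Omega_1$ and $\Omega_2$ of them, whose slices at $S'$ lie in $U_1=U$ and $U_2=X\setminus\overline U$, respectively.

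As $\lambda_N\to1$, we have $F_{s,w}(x)\to\sigma(sAx)$ uniformly in $x\in X$, $s\le S'$ and $w$. For $\lambda_N$ close to $1$, compactness thus gives $\cR_w\cap\{s\le S'\}\subseteq\Omega_1\cup\Omega_2$. The two sets
\[
\cR_w\cap\bigl(\Omega_i\cup(U_i\times[S',\infty))\bigr),\qquad i=1,2,
\]
are then closed and disjoint, and they cover $\cR_w$. The first contains $(u,0)$, and hence all of $\mathcal C$. Therefore $x^*\in\overline U$, which forces $x^*=x^\circ$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:feedback}}\label{ap:feedback}

Here $X=\Delta$. Take an untied rest point $(z,s)$ on the curve of Step~1 with $|z-x^*|\le\varepsilon/2$, and put $v_k=f(z,s\lambda_k)$. By Lemma~\ref{lem:span}, the $v_k$ span $\cT$. They also satisfy $\sum_kw_kv_k=0$ with all $w_k>0$. So there is $c>0$ with
\[
\min_k\xi^\top v_k\le-2c|\xi|\qquad\text{for all }\xi\in\cT.
\]
Choose $0<\rho\le\varepsilon/2$ such that $|f(x,s\lambda_k)-v_k|\le c$ for all $k$ whenever $|x-z|\le\rho$.

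In the sampling phase, after a reading $\hat x$, the controller uses a level $s\lambda_k$ that minimizes $(\hat x-z)^\top v_k$. Velocities are bounded, so the latest reading is always within $O(\delta)$ of the current state. For $\rho/2\le|x-z|\le\rho$ we get
\[
(x-z)^\top\dot x\le-c|x-z|+O(\delta),
\]
which is negative for small $\delta$. Hence the state cannot leave the ball $|x-z|\le\rho/2$ during this phase.

By the proof of Theorem~\ref{thm:main}, each $x^0\in\Delta$ has a finite schedule that ends within $\rho/4$ of $z$. By Gronwall's inequality, there is $r(x^0)>0$ such that the same schedule ends within $\rho/2$ of $z$ whenever the initial state is within $2r(x^0)$ of $x^0$ and $|d|\le r(x^0)$. Cover $\Delta$ by finitely many balls of radius $r(x^0)$ about such points $x^0$, and store their schedules. Take $\delta$ less than half the smallest radius.

The first reading lies within $r(x^0)+\delta$ of some stored center $x^0$, and the controller runs that center's schedule. The true initial state is within $2r(x^0)$ of $x^0$, so the sampling phase starts within $\rho/2$ of $z$. The theorem follows with $T$ the longest stored duration. \hfill$\square$

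\subsection{Proof of Theorem~\ref{thm:neg}}\label{ap:neg}

Let $B$ be the upper left $3\times3$ block of $A_0$. It is circulant, with $B\one=-3\cdot\one$. On the plane $E=\{\xi\in\R^3:\one^\top\xi=0\}$ its eigenvalues are $\frac32\pm\frac{5\sqrt3}{2}i$. With a suitable orientation, it acts on $E$ as a positive multiple of the rotation by $\theta$, where
\[
\cot\theta=\sqrt3/5,\qquad\pi/3<\theta<\pi/2.
\]
Also, $\xi^\top B\xi=\frac32|\xi|^2$ on $E$. Therefore every $A$ near $A_0$ has these properties:
\begin{itemize}
\item $\pi_4\le\pi_i-\frac12$ on $\Delta$ for $i\le3$;
\item $v^\top Av\ge|v|^2$ whenever $\one^\top v=0$ and $v_4=0$;
\item no vertex of $\Delta$ is a Nash equilibrium.
\end{itemize}
In $A_0$ itself, when only two of the first three strategies are used, one earns strictly more than the other. So every equilibrium has support $\{1,2,3\}$. As $B$ is invertible on $E$, the only equilibrium is $(\frac13,\frac13,\frac13,0)$.

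Below, $c$ and $C$ denote positive constants that do not depend on time, and $\langle g\rangle_t=\frac1t\int_0^tg$. Suppose a solution converges to a Nash equilibrium $x^*$, and put $p=\sigma(\beta Ax)$. Since $\dot x_4=p_4-x_4$ and $x_4^*=0$, we have $\langle p_4\rangle_t\to0$. As $p_4\ge\frac14e^{-C\beta}$, it follows that
\begin{equation}\label{eq:density}
\{t:\beta(t)\le R\}\text{ has density zero for every }R.
\end{equation}

\emph{First statement.} We show that the flow expands volume without bound along this solution. Put $q=p_1p_2+p_1p_3+p_2p_3$. Adapting the maximal payoff function used for best-response dynamics \cite{gh}, let
\[
\Lambda(x)=\max_i\pi_i(x)-x^{*\top}Ax.
\]
For almost every $t$, and any $i$ that attains the maximum,
\[
\dot\Lambda=(e_i-x^*)^\top A(p-x).
\]
Here $i\le3$ and $p_i\ge\frac14$, so $|p-e_i|\le2(1-p_i)\le8q+2p_4$. Moreover, $(e_i-x^*)^\top A(e_i-x^*)\ge|e_i-x^*|^2\ge c$. Hence
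\[
\dot\Lambda\ge c-C\bigl(q+p_4+|x-x^*|\bigr).
\]
Since $\Lambda$ is bounded, $\liminf\langle q\rangle_t>0$. As $q\le1$, \eqref{eq:density} then gives $\langle\beta q\rangle_t\to\infty$.

The divergence of $f(\cdot,\beta)$ on $\Delta$ is $\beta\operatorname{tr}(H(p)A)-3$, and
\begin{align*}
\operatorname{tr}(H(p)A)&=\sum_{i<j}p_ip_j(e_i-e_j)^\top A(e_i-e_j)\\
&\ge2q-Cp_4.
\end{align*}
Since $\beta p_4\le\beta e^{-\beta/2}\le1$, the divergence is at least $2\beta q-C$. Let $\phi_t$ be the flow of \eqref{eq:logit} from time $0$. By Liouville's formula, $\det D\phi_t\to\infty$ at every initial state that is steered to a Nash equilibrium.

On the other hand, $\phi_t$ maps $\Delta$ injectively into itself, so $\int_\Delta\det D\phi_t\le\operatorname{vol}\Delta$. By Fatou's lemma, $\det D\phi_t$ can tend to infinity only on a null set.

\emph{Second statement.} Balanced states are covered by Theorem~\ref{thm:main}. Let $A=A_0$, and suppose that the solution above starts at an unbalanced state. Let $\xi$ be the orthogonal projection of $(x_1,x_2,x_3)$ onto $E$, and put $\eta=B\xi$ and $r=|\xi|$. With $\sigma$ now acting on $\R^3$,
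\[
\dot\xi=(1-p_4)v-\xi,\qquad v=\sigma(\beta\eta)-\tfrac13\one.
\]
By uniqueness of solutions, $r(t)>0$ for all $t$. By assumption, $r(t)\to0$.

We first locate the direction of $v$. Order the coordinates as $\eta_i\ge\eta_j\ge\eta_k$. Let $a\ge0$ be the slope of the convex function $y\mapsto e^{\beta y}/\sum_le^{\beta\eta_l}$ between $\eta_k$ and $\eta_j$, or its derivative there if they coincide. Coordinates $j$ and $k$ of $v-a\eta$ are equal, and by convexity coordinate $i$ is no smaller. Thus
\begin{equation}\label{eq:cone}
v=a\eta+b\bigl(e_i-\tfrac13\one\bigr),\qquad a,b\ge0.
\end{equation}

Let $\varphi(t)$ be a continuous polar angle of $\eta$, measured from $e_1-\frac13\one$. Let $[\varphi]\in[-\frac\pi3,\frac\pi3)$ be its residue modulo $\frac{2\pi}3$. The direction at angle $\varphi-[\varphi]$ is that of $e_i-\frac13\one$ for a maximal coordinate $i$ of $\eta$, and $\xi$ has angle $\varphi-\theta$. By \eqref{eq:cone}, the angle $\psi$ from $\xi$ to $v$ lies between $\theta$ and $\theta-[\varphi]$. (If $v=0$, put $\psi=\theta$.) Hence
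\[
\theta-\tfrac\pi3\le\psi\le\Psi(\varphi):=\theta+\max\{0,-[\varphi]\}\le\theta+\tfrac\pi3,
\]
and these bounds lie strictly between $0$ and $\pi$. With $\kappa=(1-p_4)|v|/r$, we obtain
\begin{align*}
\dot\varphi&=\kappa\sin\psi\ge c\kappa,\\
\tfrac{d}{dt}\log r+1&=\kappa\cos\psi\ge\dot\varphi\cot\Psi(\varphi).
\end{align*}
The integral of $\cot\Psi$ over one period is
\[
\frac\pi3\cot\theta+\log\frac{\sin(\theta+\pi/3)}{\sin\theta}=\frac{\pi\sqrt3}{15}+\log\frac45>0.
\]
Integrating in time gives $\log r(t)+t\ge c\,(\varphi(t)-\varphi(0))-C$. Since $r$ is bounded, $\varphi(t)=O(t)$.

Finally, $p_4\le\frac14$ and $\eta_i-\eta_k\ge cr$, while
\[
v_i-v_k\ge\tfrac13\bigl(1-e^{-\beta(\eta_i-\eta_k)}\bigr).
\]
So $\kappa\ge c\min\{\beta,1/r\}$. By \eqref{eq:density} and $r\to0$, we get $\langle\kappa\rangle_t\to\infty$. Then $\varphi(t)/t\to\infty$, a contradiction. \hfill$\square$

\end{document}
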